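# Gaussian Approximation of the Empirical Wasserstein Distance at the Scale of Its Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference with the 1-Wasserstein distance for data on a two-dimensional surface in $[0,1]^d$, the critical case in which the Lipschitz class ceases to be Donsker. Here the Gaussian approximation of Imaizumi, Ota and Hamaguchi has an error bound larger than the statistic. We prove an approximation whose error is of smaller order than the standard deviation of the statistic. There is one deterministic sequence $R_n\sim\sqrt n$, common to all surfaces, all positive Hölder densities and all $d$, for which $R_nW_1(\mu_n,\mu)$ is close in Kolmogorov distance to the supremum of the Gaussian multiplier process. No centering, smoothing, density estimation or anti-concentration hypothesis is needed. The resulting tests have asymptotically exact level, and the one-sample test detects alternatives at distance $n^{-1/2}$.

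## 1. Introduction

*The Wasserstein distance* compares two distributions by the cost of moving one onto the other. It remains informative when the data lie on a low-dimensional set, which makes it a natural statistic for testing fit.

Calibrating such a test requires the law of $W_1(\mu_n,\mu)$, where $\mu_n$ is the empirical measure of $n$ observations from $\mu$. Imaizumi et al. (2019) proposed to approximate this law by a Gaussian supremum. Their Theorem 1 uses networks with $S\gg n^{2d/(2d+3)}$ parameters, and approximates $\sqrt nW_1(\mu_n,\mu)$ with an error of order $S^{2/3}n^{-1/6}\log n$. For $d\ge2$ this exceeds $n^{3/14}$. On a surface, however, the statistic has size $(\log n)^{1/2}$ and, as we show, standard deviation of order $(\log n)^{-1/2}$. Their passage to the Kolmogorov distance assumes that $\sqrt{n/S}\,W_1(\mu_n,\mu)$ is anti-concentrated. This variable tends to zero, so that assumption cannot hold uniformly in $n$.

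For distributions on surfaces, we reduce the error to $(\log n)^{-1/2-2\gamma}$, with an absolute constant $\gamma>0$. There are three contributions.

(i) We prove an uncentered Gaussian approximation below the scale of the fluctuations, with a scale factor that does not depend on the distribution (Theorem 1).

(ii) We prove that the multiplier bootstrap is consistent in Kolmogorov distance, with a rate that is uniform over Hölder classes of densities (Theorem 2).

(iii) We obtain asymptotically exact one-sample and two-sample tests, and the local power of the former (Theorems 3 and 4).

The ambient dimension is arbitrary. Distributions of intrinsic dimension three or more are not covered.

### 1.1. Notation

We write $\mu f=\int f\,d\mu$, $\mathcal L(X)$ for the law of $X$, and $\|X\|_{L^p}$ for its moment norms. Norms of deterministic functions are written $\|\cdot\|_p$. The Lebesgue average over a set $Q$ is $\langle\cdot\rangle_Q$. Constants $C,c>0$ may change between lines, and $n$ is always large. Proofs are in the appendices.

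## 2. Preparation

Let $\mathrm{Lip}$ be the class of 1-Lipschitz functions on $[0,1]^d$ for the Euclidean distance, so that $W_1(\mu,\nu)=\sup_{f\in \mathrm{Lip}}(\mu f-\nu f)$. Let $\mathcal D_n=\{X_1,\dots,X_n\}$ be an i.i.d. sample from $\mu$.

**Assumption 1.** The support $\mathcal M\subset[0,1]^d$ of $\mu$ is either the square $[0,1]^2$ or a smooth, compact, connected, embedded surface with smooth or empty boundary. The density $\rho$ of $\mu$ with respect to area is positive and $\beta$-Hölder for some $\beta\in(0,1)$.

Our constants depend on $\mu$ only through $\mathcal M$, $\beta$, $\min\rho$ and $\|\rho\|_{C^\beta}$.

**Problem formulation:** Let $\xi_i$ be independent standard normal variables, independent of the data, and put
$$\widetilde Z_n=\sup_{f\in\mathrm{Lip}}\frac1{\sqrt n}\sum_{i=1}^n\xi_i\,(f(X_i)-\mu_nf).$$
Given $\mathcal D_n$, this is the supremum of a centered Gaussian process. We seek a factor $R_n$ such that $R_nW_1(\mu_n,\mu)$ has nearly the same law. Our choice is
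$$R_n=\frac{\mathbb E_{\rm unif}[\widetilde Z_n]}{\mathbb E_{\rm unif}[W_1(\mu_n,\mu)]},\tag{1}$$
where both expectations are computed for the uniform law on $[0,1]^2$. Thus $R_n$ depends on $n$ alone.

### 2.1. Weights and spectrum

**Weighted processes:** Let $w_i$ be i.i.d. weights, independent of the data, with $\mathbb Ew^2=1$ and $\mathbb Ee^{|w|}<\infty$. Constants may depend on a bound for this exponential moment. Put
$$\mathbb G_n^w(f)=n^{-1/2}\sum_{i\le n}w_i(f(X_i)-\mu f),\qquad Z_n^w=\sup_{f\in\mathrm{Lip}}\mathbb G_n^w(f).$$
The choice $w=1$ gives $\sqrt nW_1(\mu_n,\mu)$.

**An eigenvalue problem:** Let $0<\lambda_1\le\lambda_2\le\cdots$ be the nonzero Neumann eigenvalues of
$$-\operatorname{div}(\sqrt\rho\,\nabla\psi_j)=\lambda_j\rho\,\psi_j\quad\text{on }\mathcal M,$$
with $\psi_j$ orthonormal in $L^2(\mu)$. Weyl's law and the min-max principle give $\lambda_j\asymp j$. With $T=\frac12\log_2n$ and independent standard normal $N_j$, define
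$$\Xi_n^w=\sum_{j\le T}\frac{\mathbb G_n^w(\psi_j)^2-1}{2\lambda_j},\qquad \Xi=\sum_{j\ge1}\frac{N_j^2-1}{2\lambda_j}.$$
Finally, put $A=g_0^{-1}\sqrt{(\log n)/(4\pi)}$, where $g_0$ is the absolute constant of Lemma 3.

### 2.2. Related Work and Difficulty of the Critical Case

**Donsker case:** Null limits are known when Lip is a Donsker class, as on an interval or a finite set (Sommerfeld and Munk, 2018; Hundrieser et al., 2022). See del Barrio et al. (2025) for a survey. Hallin et al. (2021) calibrate multivariate tests by simulation.

**The mean in two dimensions:** Ajtai et al. (1984) found the order $\sqrt{(\log n)/n}$. Armegioiu et al. (2026) identified the leading constant on the flat torus through a parabolic Monge–Ampère flow. Huang et al. (2026) treat the uniform law on the square. These results determine the mean to relative error $o(1)$. We must compare two statistics to relative error $o(1/\log n)$.

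**Fluctuations of the quadratic cost:** Ledoux (2019) obtained chi-square series as limits of $W_2^2$ for smoothed empirical measures. Feng and Mordant (2026) and Feng (2026) proved limit laws without smoothing, for the uniform law on a torus. These are the closest distributional results. They concern a different cost and are centered at the expectation.

**General approximation theory:** Gaussian and bootstrap bounds for large classes are given by Chernozhukov et al. (2014), Giessing (2023), Cattaneo and Yu (2024), and Maillard and Saumard (2026). We know of no way to reach the precision needed here from them. All spatial scales down to $n^{-1/2}$ contribute to $W_1$, and the smallest ones are not Gaussian.

**Sources of our method:** Linearization by a Poisson equation is due to Caracciolo et al. (2014) and Ambrosio et al. (2019). Ambrosio et al. (2022) localized it to Hölder densities. The flow and the anisotropic correction behind Lemma 5 are those of Armegioiu et al. (2026); we prove a version with a rate. Controlling the gap between a subadditive and a superadditive energy by their additivity defects is an idea of Armstrong and Smart (2016). The use of logarithmic scale as time is in the spirit of Armstrong et al. (2024). Lemma 6 is an improvement-of-flatness argument, as in Savin (2007).

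## 3. Non-Asymptotic Approximation

### 3.1. Approximation Theory

We first expand the supremum for general weights, then approximate its random part, and finally compare two choices of weights.

**Step (i). Expansion of the supremum:** The following lemma contains most of the work.

**Lemma 1.** *There is an absolute constant $\gamma\in(0,1/24)$ such that, under Assumption 1,*
$$\Big\|AZ_n^w-\Theta_n^w\int_{\mathcal M}\sqrt\rho-b_n(\mu)-\Xi_n^w\Big\|_{L^2}\le C(\log n)^{-2\gamma}.$$
*The number $\Theta_n^w$ depends only on $n$, $\beta$ and the law of $w$. The number $b_n(\mu)$ does not depend on the law of $w$. They satisfy*
$$\Theta_n^w=\frac{\log n}{4\pi}\big(1+O((\log n)^{-10\gamma})\big),\qquad |b_n(\mu)|\le C(\log n)^\gamma.$$

The weights thus affect the deterministic part through a single number. This is why one factor $R_n$ serves all distributions.

**Step (ii). Gaussian approximation of the random part:** Below, $W_2$ is the quadratic Wasserstein distance between laws on $\mathbb R$, that is, the smallest $L^2$ error of a coupling.

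**Lemma 2.** *Under Assumption 1,*
$$W_2^2\big(\mathcal L(\Xi_n^w),\mathcal L(\Xi)\big)+\mathbb E\,W_2^2\big(\mathcal L(\Xi_n^\xi\mid\mathcal D_n),\mathcal L(\Xi)\big)\le C/\log n.$$

**Step (iii). Distributional approximation:** Combining the lemmas gives the main result.

**Theorem 1 (Approximation for $W_1(\mu_n,\mu)$).** *The factor (1) satisfies $R_n/\sqrt n\to1$. For every $d$ and every $\mu$ satisfying Assumption 1,*
$$\Big(\mathbb E\,W_2^2\big(\mathcal L(R_nW_1(\mu_n,\mu)),\ \mathcal L(\widetilde Z_n\mid\mathcal D_n)\big)\Big)^{1/2}\le C(\log n)^{-1/2-2\gamma}.$$

The next statement confirms that this error is below the scale of the fluctuations.

**Corollary 1.** *Under Assumption 1,*
$$\sqrt{n\log n}\,\big(W_1(\mu_n,\mu)-\mathbb EW_1(\mu_n,\mu)\big)\xrightarrow{d}\sqrt\pi\,g_0\sum_{j\ge1}\frac{N_j^2-1}{\lambda_j},$$
*and $n\log n\operatorname{Var}W_1(\mu_n,\mu)\to2\pi g_0^2\sum_j\lambda_j^{-2}$.*

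### 3.2. Algorithm: Multiplier Bootstrap

The procedure uses neither $\mathcal M$ nor $\rho$.

1. Tabulate $R_n$ from (1).
2. Draw multipliers repeatedly and compute $\widetilde Z_n$. This is a linear program in the values $f(X_i)$.
3. Return the conditional $(1-\alpha)$-quantile $\tilde q(1-\alpha)$ of $\widetilde Z_n$.

**Theorem 2 (Validity of the bootstrap).** *Under Assumption 1,*
$$\mathbb E\sup_{z\in\mathbb R}\Big|\Pr\big(R_nW_1(\mu_n,\mu)\le z\big)-\Pr\big(\widetilde Z_n\le z\mid\mathcal D_n\big)\Big|\le C(\log n)^{-\gamma}.$$

**Remark 1 (Networks).** Replace Lip by any class within uniform Hausdorff distance $\epsilon$ of it, modulo constants. Then $\widetilde Z_n$ changes by at most $2\epsilon n^{-1/2}\sum|\xi_i|$. Both theorems therefore hold for a class of neural networks with $\epsilon\le(\sqrt n\log n)^{-1}$.

## 4. Applications to Hypothesis Test

Fix $\alpha\in(0,1)$, and let $q_\alpha$ be the $(1-\alpha)$-quantile of $\Xi$.

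**One-sample test:** Reject $H_0:\mu=\mu_0$ when $R_nW_1(\mu_n,\mu_0)>\tilde q(1-\alpha)$.

**Theorem 3.** *Let $\mu_0$ satisfy Assumption 1, and define $\lambda_j,\psi_j,\Xi$ from $\mu_0$. Suppose the data have law $(1+h/\sqrt n)\mu_0$, where $h$ is bounded and $\mu_0h=0$. Then the rejection probability converges to*
$$\Pr\Big(\sum_{j\ge1}\frac{(N_j+\mu_0(h\psi_j))^2-1}{2\lambda_j}>q_\alpha\Big).$$
*This equals $\alpha$ if $h=0$ in $L^2(\mu_0)$, and exceeds $\alpha$ otherwise.*

In particular, $\{\nu:R_nW_1(\mu_n,\nu)\le\tilde q(1-\alpha)\}$ is a confidence set for $\mu$ with limiting coverage $1-\alpha$.

**Two-sample test:** Let $\nu_{n'}$ be the empirical measure of an independent sample from $\nu$, with $n'\asymp n$. Compute $\tilde q$ from the pooled sample, and put $R_{n,n'}=\mathbb E_{\rm unif}\widetilde Z_{n+n'}/\mathbb E_{\rm unif}W_1(\mu_n,\nu_{n'})$.

**Theorem 4.** *If $\mu=\nu$ satisfies Assumption 1, then*
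$$\Pr\big(R_{n,n'}W_1(\mu_n,\nu_{n'})>\tilde q(1-\alpha)\big)\to\alpha.$$

## 5. Conclusion

On surfaces, a Gaussian supremum reproduces the law of the empirical 1-Wasserstein distance after one universal rescaling. Our rates are logarithmic, and $\gamma$ has not been optimized. We do not decide whether $R_n$ can be replaced by $\sqrt n$.

## Appendix A. Supportive results

**Conventions.** Put $\kappa=(\log2)/(4\pi)$ and $\sigma_t=\sqrt{2\kappa t}$, so that $A=\sigma_T/g_0$. Let $L=\lceil C_0\log T\rceil$.

A random variable is *negligible* if its $L^2$ norm is at most $T^C2^{-cL}$ for large $T$, with $C,c$ depending only on $\beta$. We fix $C_0=C_0(\beta)$ so large that all negligible terms below have norm at most $T^{-10}$. We write $X\preceq Y$ if $X-Y$ is bounded above by a negligible variable, and $X\simeq Y$ if also $Y\preceq X$. "Uniformly in $m$" means that one negligible variable serves for all $m$.

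An event is *overwhelming* if it fails with probability at most $e^{-c\log^2T}$. An intersection of $2^{O(L)}$ such events is overwhelming. The energies we compare have $L^4$ norm at most $T^C$, so it suffices to compare them on an overwhelming event.

**Poisson noise.** Let $\{x_i\}$ be a Poisson process of unit intensity on $\mathbb R^2$, and let $\zeta=\sum w_i\delta_{x_i}-\mathbb E[w]\,dx$. Let $k$ and $M$ be bounded and compactly supported, with $M$ symmetric. Bernstein's inequality and the Poisson isometry give, for $\tau\ge2$,
$$\|\zeta(k)\|_{L^\tau}\le C\tau(\|k\|_2+\|k\|_\infty),\tag{2}$$
$$\mathbb E\iint M\,d\zeta\,d\zeta=\int M(y,y)\,dy,\qquad \operatorname{Var}\iint M\,d\zeta\,d\zeta=2\|M\|_2^2+\mathbb E[w^4]\int M(y,y)^2dy.\tag{3}$$
Let $S$ be a square with center $x_S$ and side $\ell\ge1$, and let $N\ge1$. Suppose that $X(x)=\zeta(k(x,\cdot))$, where
$$|\nabla_x^ik(x,y)|\le(\ell+|y-x_S|)^{-1-i}\,\mathbf 1\{|y-x_S|\le2^N\ell\}\qquad(x\in S,\ 0\le i\le3).$$
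By (2), the embedding $W^{2,2}\subset L^\infty$ and Markov's inequality, with probability at least $1-e^{-\tau}$,
$$\sup_S|X|\le C\tau\sqrt N,\qquad\sup_S|\nabla X|\le C\tau/\ell.\tag{4}$$
The bounds (2) and (4) hold for any bounded intensity.

**The profile.** The function $\Phi$ below solves the profile equation of Armegioiu et al. (2026) with exponent one.

**Lemma 3.** *There is a positive, smooth, radial function $g$ on the open unit disc such that*
$$\det\nabla^2g=g^{-2},\quad -\nabla^2g\ge cI,\quad g(p)\le C(1-|p|)^{3/4},\quad |\nabla^ig(p)|\le C(1-|p|)^{-3}\ \ (i\le3).$$
*The function $\Phi(z)=\sup_{|p|<1}(p\cdot z+g(p))$ is smooth and convex, with bounded second and third derivatives. It satisfies $\Phi-z\cdot\nabla\Phi=\sqrt{\det\nabla^2\Phi}$. With $g_0=g(0)$, we have $\Phi(0)=g_0$ and $\nabla^2\Phi(0)=(-\nabla^2g(0))^{-1}=g_0I$.*

**Local energies.** Let $\Gamma=-(2\pi)^{-1}\log|x|$ and $K=\nabla\Gamma$. Fix a smooth radial probability density $\varphi$ supported in the unit disc, and let $\varphi_\ell=\ell^{-2}\varphi(\cdot/\ell)$. The functions $\Gamma_\ell=\Gamma*\varphi_\ell$ and $K_\ell=K*\varphi_\ell$ agree with $\Gamma$ and $K$ for $|x|\ge\ell$.

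An open axis-parallel square $Q$ has *level* $t\in\mathbb R$ if its side is $2^{t-L}$. Let $B_Q$ be the concentric disc of radius $2^t$, and put
$$\ell_t=2^{t-2L},\qquad J^Q=K*(\mathbf 1_{B_Q}\zeta),\qquad G^Q=K_{\ell_t}*(\mathbf 1_{B_Q}\zeta).$$
All levels will lie in $[\sqrt T,T]$. For $m\in\mathbb R^2$, set $F=J^Q+m$ and $G=G^Q+m$. Define
$$P(Q,m)=\sup_{|\nabla u|\le A}\langle F\cdot\nabla u\rangle_Q-\tfrac12\langle|G|^2\rangle_Q-\kappa t,$$
$$D(Q,m)=\inf_{\operatorname{div}e=0}\big\langle A|F+e|-\Pi G\cdot e\big\rangle_Q-\tfrac12\langle|G|^2\rangle_Q-\kappa t.$$
Here $\Pi$ is the projection onto the disc of radius $A/2$, and $e\in L^1(Q;\mathbb R^2)$. Neither problem has a boundary condition. Write $\bar P(t,m)$ and $\bar D(t,m)$ for the expectations. We record four facts.

**(F1)** Let $S\subset B_Q$ be a square of side at least one. Split $K$ at radius one, bound the near part by the total variation of $\zeta$, and apply (2) to the far part. This gives $\|\langle|J^Q|\rangle_S\|_{L^\tau}\le C_\tau\sqrt t$. Hence boundary layers of relative area $2^{-cL}$ contribute negligibly to $A\langle|F|\rangle_Q$ when $|m|\le A$.

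**(F2)** The integrand in the infimum is at least $\frac A2(|F+e|-|F|)$. Comparing with $e=0$, we may restrict to $\langle|e|\rangle_Q\le4\langle|F|\rangle_Q$. So $P$ and $D$ are locally Lipschitz in $m$, with constants whose moment norms are at most $T^C(1+|m|)$. Also $|\bar P|+|\bar D|\le C(T+|m|^2)$. The symmetry $x\mapsto-x$ shows that $\bar P$ and $\bar D$ are even in $m$.

**(F3)** The annihilator of the divergence-free fields consists of the gradients of Lipschitz functions vanishing on $\partial Q$. If $|G|\le A/2$ on $Q$, Fenchel duality therefore shows that the infimum in $D$ equals
$$\max\big\{\langle F\cdot(G+\nabla v)\rangle_Q:\ v|_{\partial Q}=0,\ |G+\nabla v|\le A\big\}.$$
Since $G$ is a gradient, $D\le P$ in this case. By (4), the event $\sup_Q|G^Q|\le\log^3T$ is overwhelming. Thus $\bar D\preceq\bar P$ for $|m|\le A/3$.

**(F4)** Let $q\subset Q$ have level $t-s$, where $s\ge L$. The field $J^Q-J^q$ is harmonic in $B_q$ and independent of the noise in $B_q$. Let $Y_q$ be its value at the center $x_q$. By (4), on an overwhelming event the field is within $T2^{-L}$ of $Y_q$ throughout $q$.

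The vector $Y_q$ is centered, with covariance $\kappa sI+O(2^{-L})$, and its kernel satisfies $\int|k|^3\le C2^{-(t-s)}$. Let $H_s$ denote convolution in $m$ with $N(0,\kappa sI)$. Let $h$ satisfy the growth and Lipschitz bounds of (F2). Mollifying $h$ at scale $2^{-L}$ and applying Lindeberg's method gives $\mathbb Eh(m+Y_q)\simeq H_sh(m)$ for $|m|\le A$.

Below, $\operatorname{av}_q$ is the average over the squares of level $t-s$ contained in $Q$, taken from a grid anchored at a corner of $Q$. For a fixed $c_0\in(0,1/10]$, put
$$h^\sharp(m)=\sup_{|b|\le c_0A}\big(h(m+b)-\tfrac12|b|^2\big),\qquad h^\flat=-(-h)^\sharp.$$

**Lemma 4 (Comparison of levels).** *Suppose all levels involved lie in $[T/2,T]$.*

*(a) For $s=3L$, uniformly in $|m|\le A/3$,*
$$P(Q,m)\preceq\operatorname{av}_q\bar P(t-s,m+Y_q),\qquad D(Q,m)\succeq\operatorname{av}_q\bar D(t-s,m+Y_q).$$

*(b) For $|m|\le A/8$ and $L\le s\le T/\log^2T$,*
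$$H_s\bar D(t-s,m)\preceq\bar D(t,m)\preceq\bar P(t,m)\preceq H_s\bar P(t-s,m).$$

*(c) There is $\vartheta=\vartheta(c_0)<1$ such that, for $|m|\le A/8$,*
$$(\bar P-\bar D)(t,m)\preceq\vartheta\,H_{5L}(\bar P^\sharp-\bar D^\flat)(t-5L,m).$$

**Lemma 5 (First estimate).** *There are an absolute $\gamma\in(0,1/24)$ and a constant $C_1$ such that, for $T/2\le t\le T$ and all $m$,*
$$|\bar P(t,m)-\kappa T|+|\bar D(t,m)-\kappa T|\le C_1\Big(T^{1-12\gamma}+\frac{(T-t)^2+|m|^4}T\Big).$$

**Lemma 6 (Sharp estimate).** *There is a number $r=\kappa T+O(T^{1-10\gamma})$, depending only on $T$, $L$ and the law of $w$, with the following property. For $Q$ of level $t\in[T-3L,T]$, uniformly in $|m|\le T^\gamma$,*
$$D(Q,m)\succeq r-CT^{-2\gamma},\qquad P(Q,m)\preceq r+CT^{-2\gamma}.$$

**Elliptic regularity.** We use the interior Schauder estimate (Gilbarg and Trudinger, 2001, §8.11). Let $\theta\in(0,1)$ and $p=2/(1-\theta)$. Let $\mathsf a$ be uniformly elliptic and $C^\theta$ on the unit disc. A weak solution of $-\operatorname{div}(\mathsf a\nabla U)=h+\operatorname{div}X$ satisfies
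$$\|\nabla U\|_{C^\theta(B(0,1/2))}\le C\big(\|\nabla U\|_2+\|h\|_p+\|X\|_{C^\theta}\big).\tag{5}$$
The term $h$ is covered because it is the divergence of a field in $W^{1,p}\subset C^\theta$.

## Appendix B. Proofs

### B.1. Proof of Lemma 3

In the radial variable, solve $g'=-q$ and $(q^2)'=2r/g^2$, with $g(0)=1$, $q(0)=0$ and $q\ge0$. In terms of $y=r^2$, this reads
$$\frac{dg}{dy}=-\frac12\Big(\int_0^1g(\theta y)^{-2}d\theta\Big)^{1/2}.$$
The contraction principle gives a holomorphic solution near $y=0$. It continues while $g>0$. Since $q$ increases, $g$ reaches zero at a finite $r_0$. Replace $g$ by $g(r_0\,\cdot)/r_0$, which solves the same equations.

The eigenvalues of $-\nabla^2g$ are $q'=r/(qg^2)$ and $q/r$, whose product is $g^{-2}$. From $(q^3)'=3r(1/g)'$ we get $q^3\asymp1/g$ on $[1/2,1)$. Hence $g\asymp(1-r)^{3/4}$ and $q\asymp(1-r)^{-1/4}$ there. The bounds on $g$ follow from the equations.

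The map $-\nabla g$ is a diffeomorphism onto $\mathbb R^2$, with inverse $\nabla\Phi$. At corresponding points, $\nabla^2\Phi=(-\nabla^2g)^{-1}$ and $\Phi-z\cdot\nabla\Phi=g$. At $|z|=q$, the radial derivatives are
$$\Phi'=r,\qquad\Phi''=qg^2/r,\qquad\Phi'''=g^2/r-2q^3g^3/r^2-q^2g^4/r^3.$$
They are bounded for $r\ge1/2$, and $\Phi$ is smooth near the origin. ∎

### B.2. Proof of Lemma 4

**Step (i). Restricting the optimizers.** Let $L\le s\le3L$ and $|m|\le A/3$. All errors in this step are uniform in $m$. Put $\ell=\ell_t$ and $\ell'=\ell_{t-s}$. The squares $q$ cover $Q$ up to strips of width at most $\ell$.

Let $G'=m+K_{\ell'}*(\mathbf 1_{B_Q}\zeta)$. On $Q$ we have $G'-G=\nabla\Psi$, where $\Psi=(\Gamma_{\ell'}-\Gamma_\ell)*\zeta$. The kernel of $\Psi$ is supported in $B(0,\ell)$ and bounded by $CL$. By (4), and by (2) on an $\ell$-net, there is an overwhelming event on which
$$|G-m|,\ |G'-m|\le\log^3T,\qquad|\Psi|\le T\ell\qquad\text{on }Q.$$
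By (F4) and the mean value property, we may also assume that on each $q$, the fields $F$ and $G'$ are within $T2^{-L}$ of $J^q+m+Y_q$ and $G^q+m+Y_q$.

We claim that
$$\tfrac12\langle|G'|^2-|G|^2\rangle_Q\simeq\kappa s.\tag{6}$$
Convolution with $K_{\ell'}-K_\ell$ has norm at most $C\ell$ on $L^2$, and $|Q|=4^L\ell^2$. So the term $m\cdot\langle G'-G\rangle_Q$ is negligible. The rest is a quadratic form in $\zeta$. Its kernel has $L^2$ norm at most $C2^{-L}\sqrt T$, and its diagonal has $L^2$ norm at most $CT|Q|^{-1/2}$. By scaling, its mean is $\frac12\int(|K_{\ell'}|^2-|K_\ell|^2)=\kappa s$. Now (3) gives (6).

Let $u$ be optimal for $P(Q,m)$. Let $e$ be optimal for $D(Q,m)$ up to $2^{-L}$, and satisfy the bound in (F2). Define
$$P_q=\big\langle F\cdot\nabla u-\tfrac12|G'|^2\big\rangle_q-\kappa(t-s),\qquad z_q=\langle\nabla u-G'\rangle_q,$$
$$D_q=\big\langle A|F+e|-G'\cdot e-\tfrac12|G'|^2\big\rangle_q-\kappa(t-s),\qquad e_q=\langle e\rangle_q.$$
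Take a smooth cutoff $0\le\chi\le1$ that vanishes within $2^{L/2}\ell$ of $\partial Q$ and equals one beyond twice that distance, with $|\nabla\chi|\le C2^{-L/2}/\ell$. Put $\chi_q=\chi(x_q)$.

Since $\int e\cdot\nabla(\chi\Psi)=0$, we have $\langle G\cdot e\rangle_Q\simeq\langle(\chi G'+(1-\chi)G)\cdot e\rangle_Q$. In the boundary layer, use $A|F+e|-G\cdot e\ge-A|F|$ and (F1). Together with (6), this gives
$$P(Q,m)\simeq\operatorname{av}_qP_q\simeq\operatorname{av}_q\chi_qP_q,\qquad D(Q,m)\succeq\operatorname{av}_q\chi_qD_q.\tag{7}$$
For $|b|\le c_0A$, use $u$ and $e-b$ as competitors on $q$. Expanding the squares yields
$$\begin{aligned}P(q,m+Y_q+b)&\ge P_q+b\cdot z_q-\tfrac12|b|^2-\varepsilon_q,\\ D(q,m+Y_q+b)&\le D_q-b\cdot e_q+\tfrac12|b|^2+\varepsilon_q.\end{aligned}\tag{8}$$
Here $\varepsilon_q=CT2^{-L}(A+\langle|e|\rangle_q)$, whose average is negligible. Taking $b=0$, we obtain
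$$P(Q,m)\preceq\operatorname{av}_qP(q,m+Y_q),\qquad D(Q,m)\succeq\operatorname{av}_qD(q,m+Y_q).\tag{9}$$

**Step (ii). Parts (a) and (b).** Taking expectations in (9) and using (F3) and (F4) gives (b) for $s\le3L$, and even for $|m|\le A/3$. A larger $s$ is a sum of at most $T$ such steps. The corresponding Gaussian walk, started in $|m|\le A/8$, stays in $|m|\le A/3$ on an overwhelming event. This proves (b).

For (a), put $X_q=P(q,m+Y_q)-\bar P(t-3L,m+Y_q)$. All but a fraction $C4^{-L}$ of the pairs $q,q'$ are at distance at least $2^{t-2L}$. For such a pair, remove the contribution of $B_{q'}$ from $Y_q$, and that of $B_q$ from $Y_{q'}$. By (2), these contributions have moment norms $O(2^{-L})$. Given the noise outside $B_q\cup B_{q'}$, the modified $X_q$ and $X_{q'}$ are independent and centered. Hence $\mathbb E(\operatorname{av}_qX_q)^2\le T^C2^{-L}$ by (F2).

Sum this bound over a $2^{-L/8}$-net of values of $m$, which has at most $CT2^{L/4}$ points. Between net points, use (F2). Thus $\operatorname{av}_qX_q$ is negligible uniformly in $m$, and (9) gives (a). The proof for $D$ is the same.

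**Step (iii). Part (c).** Take $s=2L$. Let $P_q^\sharp$ and $D_q^\flat$ be the values of $P(q,\cdot)^\sharp$ and $D(q,\cdot)^\flat$ at $m+Y_q$. Put $\mathsf h(z)=\sup_{|b|\le c_0A}(b\cdot z-|b|^2)\ge0$. Optimizing (8) in $b$ and using (7),
$$\operatorname{av}_q\big(\mathsf h(z_q)+\chi_q\mathsf h(e_q)\big)\preceq\operatorname{av}_q(P_q^\sharp-D_q^\flat)-(P-D)(Q,m).\tag{10}$$

Write $\nabla u-G'=\nabla v$, so that $|\nabla v|\le2A$. Since $A|F+e|\ge(F+e)\cdot\nabla u$, (7) also gives
$$(P-D)(Q,m)\preceq\operatorname{av}_q\chi_q(P_q-D_q)\preceq-\langle\chi e\cdot\nabla v\rangle_Q.$$
Test $\operatorname{div}e=0$ against $\chi(v-v*\varphi_\ell)$. Because $|v-v*\varphi_\ell|\le2A\ell$, we may replace $\nabla v$ above by $\varphi_\ell*\nabla v$ at negligible cost. The squares $q$ have side $2^{-L}\ell$, so we may then replace $\chi(x)\varphi_\ell(x-y)$ by its values at their centers. Therefore
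$$\langle\chi e\cdot\nabla v\rangle_Q\simeq\operatorname{av}_q\chi_q\sum_{q'}\omega_{qq'}\,e_q\cdot z_{q'},\qquad\omega_{qq'}=|q|\,\varphi_\ell(x_q-x_{q'}).$$
The matrix $\omega$ is symmetric, with row sums at most two. For $|z|\le2A$, choosing $|b|=c_0|z|/2$ shows that $\mathsf h(y)+\mathsf h(z)\ge c_0|y||z|/2$ for all $y$. Thus $(P-D)(Q,m)$ is at most $4/c_0$ times the left side of (10), up to a negligible term. Rearranging,
$$(P-D)(Q,m)\preceq\vartheta\operatorname{av}_q(P_q^\sharp-D_q^\flat),\qquad\vartheta=4/(4+c_0).$$

On an overwhelming event, $|m+Y_q|+c_0A\le A/3$. Apply (a) inside $q$ and move the supremum over $b$ inside the average. This gives $P_q^\sharp\preceq\operatorname{av}_{q'\subset q}\bar P^\sharp(t-5L,m+Y_q+Y_{q'})$, where $Y_{q'}$ is defined relative to $q$ and is independent of $Y_q$. The reverse bound holds for $D_q^\flat$. Taking expectations and using (F4) proves (c). ∎

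### B.3. Proof of Lemma 5

For $Q$ of level $t$ and $|p|<1$, define
$$\mathsf v(t,m)=\mathbb E\sup_{|\nabla u|\le1}\langle(J^Q+m)\cdot\nabla u\rangle_Q,\qquad\mathsf d(t,p)=\mathbb E\inf_{\operatorname{div}(j-J^Q)=0}\langle|j|-p\cdot j\rangle_Q\ge0.$$
Put $V(t,m)=\sigma_t\Phi(m/\sigma_t)\ge|m|$, and
$$\epsilon^+(t)=\sup_m(\mathsf v-V)_+,\qquad\epsilon^-(t)=\sup_p(\sigma_tg-\mathsf d)_+.$$
Let $\eta=T^{-24\gamma}$, with $\gamma$ small, and let $s=\lceil T^{1/4}\rceil$. By (F1), $\epsilon^\pm(t)\le C\sqrt{\eta T}$ on $[\eta T,2\eta T]$. We now pass from level $t\ge\eta T$ to level $t+s$.

Tile a square $Q$ of level $t+s$ by squares $q$ of level $t$. Put $\ell=\ell_{t+s}$, and let $Q^\circ$ be the part of $Q$ at distance more than $2\ell$ from $\partial Q$. Squares $q$ within $3\ell$ of $\partial Q$ form a fraction $O(2^{-L})$ and contribute negligibly to the moment computations below.

For a symmetric matrix $\eta^CI\le\mathsf B\le CI$, put
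$$K^{\mathsf B}(x)=-\frac{\sqrt{\det\mathsf B}}{2\pi}\,\frac{x}{x\cdot\mathsf Bx}.$$
The mean of $1/(x\cdot\mathsf Bx)$ on the unit circle is $(\det\mathsf B)^{-1/2}$. Consequently $K^{\mathsf B}-K=\nabla^\perp\Psi$ for a function $\Psi$ that is homogeneous of degree zero and smooth off the origin. For the same reason,
$$\int_{R<|x|<2R}K^{\mathsf B}\cdot\mathsf BK^{\mathsf B}=2\kappa\sqrt{\det\mathsf B}\qquad(R>0).\tag{11}$$

**Step (i). Upper bound.** Fix $m$, and let $\mathsf B=\nabla^2\Phi(m/\sigma_t)+\eta I$. Take a cutoff $\chi$ supported in $2^{t+1}\le|x|\le\ell$ and equal to one on $2^{t+2}\le|x|\le\ell/2$, with $|\nabla^i\chi|\le C_i|x|^{-i}$. The field $e=\nabla^\perp(\chi\Psi)*(\mathbf 1_{Q^\circ}\zeta)$ is orthogonal to all gradients on $Q$. Adding it to $J^Q$ does not change the supremum.

On $q$, the field $J^Q+e-J^q$ is independent of the noise in $B_q$, and its oscillation is negligible by (4). Let $Y$ be its value at $x_q$. The kernel of $Y$ is bounded by $\eta^{-C}/|x|$. On its support it equals $K^{\mathsf B}$, except on $O(L)$ dyadic annuli. By (11) and (2),
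$$\mathbb EY=0,\qquad\mathbb E\,Y\cdot\mathsf BY\le2\kappa s\sqrt{\det\mathsf B}+\eta^{-C}L,\qquad\mathbb E|Y|^3\le\eta^{-C}s^{3/2}.$$
Restricting $u$ to each $q$, conditioning on $Y$ and using Taylor's formula gives
$$\mathsf v(t+s,m)\preceq\operatorname{av}_q\mathbb E\,\mathsf v(t,m+Y)\le\epsilon^+(t)+V(t,m)+\frac{\kappa s}{\sigma_t}\sqrt{\det\mathsf B}+\frac{\eta^{-C}L}{\sqrt T}.$$
The map $\sigma\mapsto\sigma\Phi(m/\sigma)$ is convex. Its derivative at $\sigma_t$ is $\sqrt{\det\nabla^2\Phi}\ge\sqrt{\det\mathsf B}-C\sqrt\eta$. Also $\sigma_{t+s}-\sigma_t=\kappa s/\sigma_t+O(s^2\sigma_t^{-3})$. Hence
$$\epsilon^+(t+s)\le\epsilon^+(t)+C\sqrt\eta\,s/\sigma_t+\eta^{-C}LT^{-1/2}.\tag{12}$$

**Step (ii). Lower bound.** If $|p|>1-2\eta$, then $\sigma_{t+s}g(p)\le C\sqrt{\eta T}$. Otherwise take $\mathsf B=(-\nabla^2g(p))^{-1}$, so that $\sqrt{\det\mathsf B}=g(p)$.

The field $\mathsf BK^{\mathsf B}$ is the gradient of $-g(p)\log(x\cdot\mathsf Bx)/(4\pi)$. Truncate this function smoothly from above and below, and add a constant. We obtain a function $k$ that is supported in $B(0,\ell)$ and constant on $B(0,2^{t+1})$. Between these radii, $\nabla k=\mathsf BK^{\mathsf B}$ except on $O(L)$ dyadic annuli. Moreover $|\nabla^ik|\le\eta^{-C}|x|^{-i}$ for $1\le i\le4$, and $k(0)=2\kappa sg(p)+O(L)$.

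Let $U=\sigma_t^{-1}k*(\mathbf 1_{Q^\circ}\zeta)$. Apply (4) with $\tau=3s$ on at most $4^s$ squares of side $2^t$. If $\gamma$ is small, then on an overwhelming event
$$\sup_Q|\nabla U|\le\eta^{-C}s^{3/2}T^{-1/2}\le\eta,$$
and $\nabla U$ oscillates by at most $2^{-L}$ on each $q$. Every admissible $j$ satisfies
$$\langle|j|-p\cdot j\rangle_Q=\zeta(U)/|Q|+\langle|j|-(p+\nabla U)\cdot j\rangle_Q.$$
By (3), the first term on the right has mean $\simeq k(0)/\sigma_t$ and $L^2$ norm at most $T^C$. Comparing with $j=J^Q$, we may assume $\langle|j|\rangle_Q\le\eta^{-1}\langle|J^Q|\rangle_Q$. So on each $q$ we may replace $\nabla U$ by $Y=\nabla U(x_q)$.

This vector is centered and independent of the noise in $B_q$. By (11), $\mathbb E\,Y\cdot\mathsf B^{-1}Y\le\sigma_t^{-2}(2\kappa sg(p)+\eta^{-C}L)$. The restriction of $j$ to $q$ is admissible there. Taylor's formula for $g$ now gives
$$\begin{aligned}\mathsf d(t+s,p)&\succeq k(0)/\sigma_t+\operatorname{av}_q\mathbb E\big[\mathsf d(t,p+Y);\,|Y|\le\eta\big]\\&\ge(\sigma_t+\kappa s/\sigma_t)\,g(p)-\epsilon^-(t)-\eta^{-C}LT^{-1/2}.\end{aligned}$$
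Since $\sigma_t+\kappa s/\sigma_t\ge\sigma_{t+s}$,
$$\epsilon^-(t+s)\le\max\big\{C\sqrt{\eta T},\ \epsilon^-(t)+\eta^{-C}LT^{-1/2}\big\}.\tag{13}$$

**Step (iii). Conclusion.** Iterate (12) and (13) at most $T^{3/4}$ times. For a small absolute $\gamma$,
$$\epsilon^\pm(t)\le C\sqrt{\eta T}+\eta^{-C}LT^{1/4}\le CT^{1/2-12\gamma}.$$
Let $|m|\le A/3$. By definition, $\bar P\le A\mathsf v(t,m)-\frac12|m|^2-\kappa t$. Replacing $G$ by $m$ in $D$, with the help of (F1)–(F3), gives
$$\bar D\ge A\,\mathsf d(t,m/A)+\tfrac12|m|^2-\kappa t-C\sqrt T\log^3T.$$
Expand $\Phi$ and $g$ at zero, and use $A=\sigma_T/g_0$. Both $AV(t,m)-\frac12|m|^2$ and $A\sigma_tg(m/A)+\frac12|m|^2$ equal
$$\kappa(T+t)+O\big(((T-t)^2+|m|^4)/T\big).$$
Since $\bar D\preceq\bar P$, the lemma follows for $|m|\le A/3$. For larger $m$ it follows from (F2). ∎

### B.4. Proof of Lemma 6

Fix $c_0$ so that $8C_1c_0^2A^2/T\le1/8$. Say that $\mathcal H(k,\epsilon,r)$ holds if
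$$|\bar P(t,m)-r|,\ |\bar D(t,m)-r|\le\epsilon(k+|m|^2)+C_1|m|^4/T$$
for all $t\in[T-k,T]$ and all $m$. Lemma 5 gives $\mathcal H(T^{1-6\gamma},T^{-4\gamma},\kappa T)$. We show that, for $T^{2\gamma}\le k\le T^{1-6\gamma}$ and $\epsilon\asymp T^{-4\gamma}$,
$$\mathcal H(k,\epsilon,r)\ \Longrightarrow\ \mathcal H(kT^{-\gamma},C\epsilon,r')\quad\text{for some }r'\text{ with }|r'-r|\le C\epsilon k.\tag{14}$$

**Step (i). Closing the gap.** Put
$$\Lambda=\lceil\log T\rceil,\qquad M=\sqrt k\Lambda^3,\qquad\omega=\epsilon M^2,\qquad s=k/(2\Lambda^2),\qquad t_i=T-k+is.$$
Since $M^2\le\epsilon T$, both $\bar P$ and $\bar D$ are within $C\omega$ of $r$ on $|m|\le4M$. For $|m|\le2M$ and $|b|\le c_0A$, the choice of $c_0$ gives
$$\bar P(t,m+b)-\tfrac12|b|^2-\bar P(t,m)\le C\omega-\tfrac14|b|^2.$$
So only $|b|\le\sqrt k$ matters in $\bar P^\sharp(t,m)$. The same holds for $\bar D^\flat$.

The function $h^+=H_{s-5L}\bar P(t_i,\cdot)$ has gradient at most $C\omega/\sqrt s$ on $|m|\le3M$. By Lemma 4(b), it dominates $\bar P(t_{i+1}-5L,\cdot)$ there, up to a negligible term. Therefore
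$$\bar P^\sharp(t_{i+1}-5L,m)\le h^+(m)+C\omega^2/s\qquad(|m|\le2M).$$
The corresponding lower bound holds for $\bar D^\flat$. Lemma 4(c) yields, for $|m|\le M$,
$$(\bar P-\bar D)(t_{i+1},m)\le\vartheta H_s(\bar P-\bar D)(t_i,m)+C\omega^2/s.$$
Let $y_i$ be the supremum of $(\bar P-\bar D)_+(t_i,m)$ over $|m|\le M-i\sqrt k$. The kernel of $H_s$ has mass at most $e^{-c\Lambda^2}$ outside radius $\sqrt k$. Hence $y_{i+1}\le\vartheta y_i+C\omega^2/s$. After $\Lambda^2$ steps,
$$(\bar P-\bar D)(T-k/2,m)\le C\epsilon^2k\Lambda^{14}\qquad(|m|\le M/2).\tag{15}$$

**Step (ii). Regularity of the heat flow.** Let $h(t,m)=H_{t-T+k/2}\bar P(T-k/2,m)$. Consider the region $T-k/4\le t\le T$, $|m|\le\sqrt k$. By (15) and Lemma 4(b), both $\bar P$ and $\bar D$ are within $C\epsilon^2k\Lambda^{14}$ of $h$ there.

In this region, $\mathcal H(k,\epsilon,r)$ and differentiation of the Gaussian kernel give
$$|h-r|\le C\epsilon k,\qquad|\partial_th|+|\nabla^2h|\le C\epsilon.$$
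Also $\nabla h(t,0)=0$, because $h$ is even. With $r'=h(T,0)$, it follows that
$$|\bar P-r'|,\ |\bar D-r'|\le C\epsilon\,(T-t+|m|^2+\epsilon k\Lambda^{14}).$$
Since $\epsilon\Lambda^{14}\le T^{-\gamma}$, this proves (14) for $|m|\le\sqrt k$. For $|m|>\sqrt k$, the required bound follows directly from $\mathcal H(k,\epsilon,r)$.

**Step (iii). Iteration.** After at most $1/\gamma$ applications of (14), we reach $k\in[T^\gamma,T^{2\gamma}]$, with $\epsilon\le CT^{-4\gamma}$ and $r=\kappa T+O(T^{1-10\gamma})$. Thus $\bar P$ and $\bar D$ equal $r+O(T^{-2\gamma})$ for $t\in[T-T^\gamma,T]$ and $|m|\le2T^\gamma$. Now apply Lemma 4(a). There, all $|Y_q|\le\log^3T$ on an overwhelming event. ∎

### B.5. Proof of Lemma 1

**Step (i). Poissonization.** Let $N$ be an independent Poisson variable with mean $n$, and put
$$\zeta_n=n^{-1/2}\Big(\sum_{i\le N}w_i\delta_{X_i}-n\,\mathbb E[w]\,\mu\Big),\qquad Z=\sup_f\zeta_n(f).$$
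Here $f$ ranges over functions in Lip with $\mu f=0$. Formulas (2) and (3) hold for $\zeta_n$ with $\mu$ as reference measure. They then carry a factor $n^{-1/2}$ before $\|k\|_\infty$, and a factor $n^{-1}$ before the last term of the variance.

At most $C4^j$ dyadic cubes of side $2^{-j}$ meet $\mathcal M$. Write $f$ as a telescoping sum of dyadic step functions, and apply Cauchy–Schwarz at each scale. For a Borel set $E$ and an integer $l\ge1$, this gives
$$\Big\|\sup_f|\zeta_n(\mathbf 1_Ef)|\Big\|_{L^2}\le C\sqrt{\mu(E)}\log n,\qquad\Big\|\sup_f\Big|\sum_{i\le l}w_if(X_i)\Big|\Big\|_{L^2}\le C\sqrt l\log(2l).\tag{16}$$
The same decomposition with (2) gives $\|Z\|_{L^4}\le C\log n$. By Sobolev's inequality, $\|\psi_j\|_p\le C_p\sqrt{\lambda_j}$ for all finite $p$. Since $|N-n|$ has moment norms $O(\sqrt n)$, replacing $n$ summands by $N$ changes $AZ_n^w$ and $\Xi_n^w$ by at most $T^Cn^{-1/4}$ in $L^2$. So it suffices to treat $Z$.

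**Step (ii). The linear problem.** Put $\delta=2^{-L}$ and $\ell=\delta^4$. Fix a smooth triangulation of $\mathcal M$, and divide each triangle into $4^L$ congruent cells in its chart. On each cell $\Delta$, change coordinates linearly so that the metric is $I+O(\delta)$. Let $a=a_\Delta$ be a value of $\sqrt\rho$ on $\Delta$.

In these coordinates, $\mu$ has density $a^2+O(\delta^\beta)$. The form $\int\sqrt\rho\,\nabla U\cdot\nabla u$ has a coefficient matrix $\mathsf a=aI+O(\delta^\beta)$, with bounded $C^\beta$ norm.

Let $\Delta^\circ$ be the part of $\Delta$ at distance more than $\ell$ from $\partial\Delta$. Define $\mathcal Sf=\mathbf 1_{\Delta^\circ}(f*\varphi_\ell)$ on each cell, and put
$$U=\sum_{j\ge1}\frac{\zeta_n(\mathcal S\psi_j)}{\lambda_j}\psi_j,\qquad\mathcal E=\int_{\mathcal M}\sqrt\rho\,|\nabla U|^2=\sum_{j\ge1}\frac{\zeta_n(\mathcal S\psi_j)^2}{\lambda_j}.$$
Then $U$ solves the Neumann problem $\int\sqrt\rho\,\nabla U\cdot\nabla u=\zeta_n(\mathcal S(u-\mu u))$. The sets $\Delta\setminus\Delta^\circ$ have total area $O(\delta^3)$. By (16), uniformly over $2A$-Lipschitz functions $u$,
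$$\zeta_n(u-\mu u)\simeq\sum_\Delta\int_\Delta\mathbf F\cdot\nabla u,\qquad\mathbf F=\mathsf a\nabla U+(K-K_\ell)*(\mathbf 1_{\Delta^\circ}\zeta_n).\tag{17}$$

Choose a fixed $\theta\in(0,\beta)$ so small that $\ell^{-\theta}\le T^{\gamma/4}$, and let $p=2/(1-\theta)$. Even reflection at the boundary keeps the coefficients Hölder: use boundary normal coordinates, or reflect in the sides of the square. So (5) and the energy estimate bound the $C^\theta$ norm of the gradient of a Neumann solution by the $L^p$ norm of its source.

By Young's inequality, the adjoint of $\mathcal S$ maps $L^2$ to $L^p$ with norm at most $C\ell^{-\theta}$. Hence $\nabla U(x)=\zeta_n(k_x)$, with $\|k_x\|_2\le C\ell^{-\theta}$ and $\|k_x\|_\infty\le C\ell^{-2}$. On an overwhelming event, the source is bounded by $\ell^{-2}$, so $\|\nabla U\|_{C^\theta}\le C\ell^{-2}$. Applying (2) on a net of mesh $\ell^{2/\theta}$, we get
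$$\sup_{\mathcal M}|\nabla U|\le T^{\gamma/2}\ \text{ on an overwhelming event},\qquad\|\mathcal E\|_{L^4}\le CT^{\gamma/2}.\tag{18}$$

**Step (iii). Reduction to the local energies.** In each cell, take the squares $Q$ of a grid of side $\delta^3$ whose concentric disc $B_Q$ of radius $\delta^2$ lies in $\Delta^\circ$. They cover $\mathcal M$ up to area $O(\delta)$.

Put $U^Q=a^{-1}\Gamma_\ell*(\mathbf 1_{B_Q}\zeta_n)$. By (4), on an overwhelming event $|\nabla U^Q|+\ell|\nabla^2U^Q|\le\log^3T$ on every $B_Q$. In the concentric disc of half the radius,
$$-\operatorname{div}\big(\mathsf a\nabla(U-U^Q)\big)=\operatorname{div}\big((\mathsf a-aI)\nabla U^Q\big)-\zeta_n(\mathcal S1)\,\frac{d\mu}{dx}.$$
Since $\delta^\beta\ell^{-\beta/4}=1$, the field $(\mathsf a-aI)\nabla U^Q$ has $C^{\beta/4}$ norm at most $C\log^3T$. We may also assume $|\zeta_n(\mathcal S1)|\le T$. Apply (5) at scale $\delta^2$, using (18). It follows that on $Q$,
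$$\nabla U=\nabla U^Q+m_Q+O(T\delta^{\beta/4}),$$
where $m_Q$ is a random vector with $|m_Q|\le T^\gamma$.

Couple the Poisson process in $\Delta$ with one of constant intensity $na^2$, so that the unmatched points have intensity $O(n\delta^\beta)$. Dilate by $a\sqrt n$. The homogeneous process now has unit intensity, and $Q$ has level
$$t_Q=T-2L+\log_2a.$$
Its disc and smoothing radius are exactly those of Appendix A. Let $J^Q$ and $G^Q$ be its fields, read in the undilated variable.

The proofs of (4) and (F1), applied to the unmatched points, gain a factor $\delta^{\beta/2}$. Consequently,
$$\sup_Q|\nabla U-G^Q-m_Q|\le CT\delta^{\beta/4},\qquad\big\langle|\mathbf F-a(J^Q+m_Q)|\big\rangle_Q\simeq0,\tag{19}$$
where the first bound holds for all $Q$ on an overwhelming event.

**Step (iv). Upper and lower bounds.** An $A$-Lipschitz function has gradient at most $A(1+C\delta)$ in each chart. By (F1) and (18), the region outside the squares contributes negligibly to (17) and to $\mathcal E$. Therefore (17) and (19) give
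$$AZ\preceq\sum_Qa|Q|\big(P(Q,m_Q)+\kappa t_Q\big)+\tfrac12\mathcal E.$$

For the lower bound, let $v_Q$ be the maximizer in (F3), scaled back so as to preserve gradients and extended by zero. Put $u=U+\sum_Qv_Q$. By (18) and (19), its gradient on $\mathcal M$ is at most $A+CT\delta^{\beta/4}$.

We check that $u$ obeys a bound of the same form for the ambient distance. If $|x-y|\le\delta$, the intrinsic distance is at most $(1+C\delta)|x-y|$. If $|x-y|>\delta$, then
$$|u(x)-u(y)|\le CT^{\gamma/2}|x-y|+CA\delta^3\le A|x-y|.$$
So $u/(1+CT\delta^{\beta/4})$ extends to an $A$-Lipschitz function on $[0,1]^d$. Inserting it in (17) gives
$$AZ\succeq\sum_Qa|Q|\big(D(Q,m_Q)+\kappa t_Q\big)+\tfrac12\mathcal E.$$

Lemma 6 is uniform in $m$, so it applies to the random vectors $m_Q$. Also $\sum_Qa|Q|\simeq\int\sqrt\rho$. Define
$$\Theta_n^w=r+\kappa T,\qquad b_n(\mu)=\kappa\sum_Qa|Q|(t_Q-T)+\tfrac12\mathbb E\mathcal E.$$
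Then
$$\Big\|AZ-\Theta_n^w\int\sqrt\rho-b_n(\mu)-\tfrac12(\mathcal E-\mathbb E\mathcal E)\Big\|_{L^2}\le CT^{-2\gamma}.$$
The mean $\mathbb E\mathcal E=\sum_j\mu((\mathcal S\psi_j)^2)/\lambda_j$ does not depend on the weights. The bounds on $\Theta_n^w$ and $b_n$ follow from Lemma 6 and (18).

**Step (v). The quadratic form.** The operator $\mathcal S$ is bounded on $L^2(\mu)$. Using the $H^1$ bound on $\psi_j$ inside the cells and its $L^4$ bound near their edges, we get $\|\mathcal S\psi_j-\psi_j\|_2\le C\delta^{3/4}\sqrt{\lambda_j}$. Hence the kernel
$$\sum_{j\ge1}\lambda_j^{-1}\mathcal S\psi_j\otimes\mathcal S\psi_j-\sum_{j\le T}\lambda_j^{-1}\psi_j\otimes\psi_j$$
has $L^2$ norm at most $C(\sum_{j>T}\lambda_j^{-2})^{1/2}+CT\delta^{3/4}\le CT^{-1/2}$. By Bessel's inequality and the $L^4$ bound, its diagonal has $L^2$ norm at most $C(\ell^{-2}+T)$. Formula (3), with its factor $n^{-1}$, shows that $\frac12(\mathcal E-\mathbb E\mathcal E)$ is within $CT^{-1/2}$ in $L^2$ of the Poissonized $\Xi_n^w$. ∎

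### B.6. Proof of Lemma 2

We use Yurinskii's coupling (Pollard, 2002, Chapter 10). A sum of independent centered vectors $V_i\in\mathbb R^k$ can be coupled to a Gaussian vector with the same covariance so that their distance exceeds $3\epsilon$ with probability at most $CB(1+|\log B|/k)$. Here $B=k\epsilon^{-3}\sum\mathbb E|V_i|^3$.

The vector $(\mathbb G_n^w(\psi_j))_{j\le T}$ has identity covariance. Its unnormalized summands have all fixed moments bounded by $T^C$. Take $\epsilon=n^{-1/8}$ and apply Hölder's inequality. This couples $\Xi_n^w$ to the first $\lfloor T\rfloor$ terms of $\Xi$, with $L^2$ error $O(n^{-c})$. The remaining terms have variance $O(1/T)$.

For Gaussian weights, the vector is conditionally $N(0,\widehat\Sigma)$, where $\widehat\Sigma_{jk}=\mu_n(\psi_j\psi_k)$. We have $\|\widehat\Sigma^{1/2}-I\|\le\|\widehat\Sigma-I\|$, and the latter has $L^4$ norm at most $T^Cn^{-1/2}$. Representing the vector as $\widehat\Sigma^{1/2}(N_j)_{j\le T}$ gives the conditional bound. ∎

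### B.7. Proof of Theorem 1 and Corollary 1

We have $|\widetilde Z_n-Z_n^\xi|\le|n^{-1/2}\sum\xi_i|\,W_1(\mu_n,\mu)$, which is negligible by (16). Put $\varrho=R_n/\sqrt n$, and let $b^*$ be the value of $b_n$ for the uniform law on the square. Take expectations in Lemma 1 for that law, with the same $\beta$. Since $\mathbb E\Xi_n^w=0$,
$$\varrho\,\big(\Theta_n^1+b^*+O(T^{-2\gamma})\big)=\Theta_n^\xi+b^*+O(T^{-2\gamma}).$$
It follows first that $\varrho=1+O(T^{-10\gamma})$, and then that
$$\varrho\,\Theta_n^1-\Theta_n^\xi=(1-\varrho)b^*+O(T^{-2\gamma})=O(T^{-2\gamma}).$$
Now apply Lemma 1 to $\mu$, and put $c_n=\Theta_n^\xi\int\sqrt\rho+b_n(\mu)$. We obtain
$$\|AR_nW_1(\mu_n,\mu)-c_n-\Xi_n^1\|_{L^2}+\|A\widetilde Z_n-c_n-\Xi_n^\xi\|_{L^2}\le CT^{-2\gamma}.\tag{20}$$
Lemma 2, the triangle inequality and $A\asymp\sqrt T$ prove Theorem 1.

Lemmas 1 and 2 also show that $A\sqrt n(W_1-\mathbb EW_1)$ converges to $\Xi$ in $W_2$. Substituting the value of $A$ gives Corollary 1. ∎

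### B.8. Proof of Theorem 2

By polar coordinates, the sum of the first two terms of $\Xi$ has a bounded density. Hence so does $\Xi$. By Markov's inequality, a law at $W_2$-distance $\epsilon$ from $\mathcal L(\Xi)$ is therefore at Kolmogorov distance at most $C\sqrt\epsilon$ from it. Apply this to the law of $AR_nW_1(\mu_n,\mu)-c_n$ and to the conditional law of $A\widetilde Z_n-c_n$. Then (20), Lemma 2 and Jensen's inequality give the bound $CT^{-\gamma}$. ∎

### B.9. Proof of Theorems 3 and 4

The distribution function of $\Xi$ is continuous, and strictly increasing wherever it is positive. So the preceding proof shows that $A\tilde q(1-\alpha)-c_n\to q_\alpha$ in probability under $\mu_0$.

Put $h_j=\mu_0(h\psi_j)$. Under $\mu_0$, the log-likelihood ratio of the alternative is $\mathbb G_n^1(h)-\frac12\mu_0h^2+o_P(1)$. The terms of $\Xi_n^1$ with $j>k$ have total variance at most $C/k+o(1)$. By (20) and the multivariate central limit theorem, $AR_nW_1(\mu_n,\mu_0)-c_n$ and the log-likelihood ratio converge jointly to
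$$\Big(\Xi,\ \sum_jh_jN_j-\tfrac12\sum_jh_j^2\Big).$$
Contiguity preserves the limit of the critical value, and Le Cam's third lemma replaces $N_j$ by $N_j+h_j$. This gives the limit in Theorem 3. If $h_j\ne0$, then $\Pr((N_j+h_j)^2>x)>\Pr(N_j^2>x)$ for every $x>0$. Conditioning on the other terms gives the strict inequality.

For Theorem 4, use sample size $n+n'$. Let $w=\sqrt{n'/n}$ with probability $n/(n+n')$, and $w=-\sqrt{n/n'}$ otherwise. These weights are uniformly bounded and satisfy $\mathbb Ew^2=1$. When the two values occur exactly $n$ and $n'$ times,
$$Z_{n+n'}^w=\sqrt{nn'/(n+n')}\;W_1(\mu_n,\nu_{n'}).$$
The actual counts differ from these by $O(\sqrt n)$ in every moment norm. By (16), correcting them has a negligible effect. So the proof of (20) applies with $R_{n,n'}$ in place of $R_n$. After the same affine change, the statistic converges in law to $\Xi$ and the critical value converges in probability to $q_\alpha$. ∎
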